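# A short proof of the robust reformulation of countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghate's reformulation of a robust countably infinite linear program (CILP) with budgeted uncertainty as another CILP is revisited. Under his summability conditions, the equivalence is derived from one algebraic identity and a classical choice of threshold, without duality or compactness. The printed reformulation also requires an auxiliary sequence to lie in the space of decision variables. This constraint can be kept if that space contains the absolute value of each decision sequence within the variable bounds. Otherwise it must be deleted: under his continuity assumption, it is shown to make the reformulation infeasible.

## 1 Introduction

A countably infinite linear program (CILP) is a linear program (LP) whose variables and constraints are both indexed by the positive integers [1]. Such programs model decisions over an unbounded horizon, as in nonstationary Markov decision processes [7]. Their duality theory is delicate [8], so arguments that are routine for finite LPs can be hard to carry over.

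Robust linear optimization provides an example. Soyster [11] guarded against simultaneous worst-case errors in the data, and Ben-Tal and Nemirovski [2] obtained less conservative solutions from ellipsoidal uncertainty sets. Bertsimas and Sim [5] gave each constraint a budget that limits how many of its coefficients may deviate. They expressed the worst resulting increase in the constraint, called the protection function, as the value of an LP. Dualizing that LP makes the robust problem linear.

Ghate [6, Theorem 3.11] extended this reformulation to CILPs. His proof, the only one we know, passes through ten preliminary results. It reduces the protection function to a finite combinatorial problem, then to a finite LP, and then to an auxiliary CILP whose solvability comes from Alaoglu's theorem. Weak duality, complementary slackness and strong duality are established for that CILP, the last by extending an optimal primal-dual pair of the finite LP. A further lemma bounds the dual variables.

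We replace all of these steps with the single identity (9) below. Bounding its right side proves one direction of the theorem. Evaluating it at the largest deviations proves the other, together with the bounds on the new variables. No auxiliary optimization problem is introduced, and strong duality follows as a corollary.

The choice of variables that we use is classical: fix a threshold, and record the excess of each entry over it. It underlies the formula of Ogryczak and Tamir [9] for the sum of the $k$ largest entries of a finite vector (see also Todd [12]), the formula of Rockafellar and Uryasev [10] for conditional value-at-risk, and the computation of the $K$-functional of $(L^1,L^\infty)$ [3]. Bertsimas and Sim [4] also use these excesses, after dualizing. Our contribution is to show that this choice proves the CILP theorem directly. We need neither those formulas nor the convexity, duality and rearrangement theory behind them.

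Section 2 states the model, and Section 3 contains the proof. Section 4 shows that our one qualification of the printed theorem is unavoidable, and that the optimal value is attained in feasible instances.

## 2 Nominal and robust formulations

Inequalities, absolute values and maxima of sequences are taken componentwise. We write $r^+=\max(r,0)$, and $\#S$ for the cardinality of $S$. The model is that of [6].

### 2.1 Nominal formulation

Fix real data $a_{ij}$, $b_i$ and $c_j$, for $i,j\in\mathbb N=\{1,2,\dots\}$. Let $X$ be the linear space of real sequences $x$ such that

**C1.** $C(x)=\sum_j c_jx_j$ converges;

**C2.** $A_i(x)=\sum_j a_{ij}x_j$ converges absolutely for every $i$.

Given $u,v\in X$, put $B=\{x\in X: u\le x\le v\}$. The nominal problem is to maximize $C(x)$ over $x\in B$ subject to $A_i(x)\le b_i$ for all $i$. It is assumed in [6] that $C$ and each $A_i$ are continuous on $B$ in the product topology. We use this assumption only in Section 4.

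### 2.2 Robust formulation

In row $i$, the coefficients indexed by a possibly infinite set $J_i\subseteq\mathbb N$ are uncertain. Their maximum deviations $\hat a_{ij}>0$ satisfy

**C3.** $\sum_{j\in J_i}\hat a_{ij}|x_j|<\infty$ for every $x\in X$.

The row has a budget $\Gamma_i>0$, which we write as $\Gamma_i=k_i+f_i$ with $k_i=\lfloor\Gamma_i\rfloor$. Up to $k_i$ coefficients may deviate fully, and one more by the fraction $f_i$. Call a pair $(S,t)$ *admissible* if $S\subseteq J_i$, $\#S=k_i$ and $t\in J_i\setminus S$. The protection function is

$$
\beta_i(x)=\sup_{(S,t)\text{ admissible}}\Big\{\sum_{j\in S}\hat a_{ij}|x_j|+f_i\,\hat a_{it}|x_t|\Big\}. \tag{1}
$$

If $\#J_i\le k_i$, there is no admissible pair. The budget then lets every uncertain coefficient deviate fully, so (1) is read as $\beta_i(x)=\sum_{j\in J_i}\hat a_{ij}|x_j|$. The robust problem [6, (10)–(13)] is

$$
(R)\qquad \sup_{x\in B}\ C(x)\quad\text{subject to}\quad A_i(x)+\beta_i(x)\le b_i\quad\forall i. \tag{2}
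$$

## 3 Reformulation as a CILP

Let $m=\max(|u|,|v|)$ and $\bar\alpha_i=\sup_{j\in J_i}\hat a_{ij}m_j$, with $\bar\alpha_i=0$ if $J_i$ is empty. Each $\bar\alpha_i$ is finite, by C3 applied to $u$ and $v$. Problem (R-CILP) of [6, (42)–(52)] maximizes $C(x)$ over $(x,y,\theta,p)$ subject to

$$
\begin{align}
A_i(x)+\Gamma_i\theta_i+\sum_{j\in J_i}p_{ij}&\le b_i &&\forall i, \tag{3}\\
\theta_i+p_{ij}&\ge \hat a_{ij}y_j &&\forall i,\ \forall j\in J_i, \tag{4}\\
-y\le x\le y,\qquad 0\le y&\le m, \tag{5}\\
0\le\theta_i\le\bar\alpha_i,\qquad 0\le p_{ij}&\le\Gamma_i\bar\alpha_i &&\forall i,\ \forall j\in J_i, \tag{6}\\
x\in B,\qquad p_i=(p_{ij})_{j\in J_i}&\in\ell_1 &&\forall i, \tag{7}\\
y&\in X. \tag{8}
\end{align}
$$

The variable $y$ stands for $|x|$. In making this substitution subject to (8), the argument in [6] tacitly uses

**C4.** $|x|\in X$ for every $x\in B$.

Since $y$ occurs in no series in the objective or in (3)–(7), the program is also a well-defined CILP without (8).

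**Theorem 3.1. CILP formulation of the robust problem.** *Assume C1–C3. A sequence $x$ is feasible to (R) if and only if some $(x,y,\theta,p)$ satisfies (3)–(7). One may take $y=|x|$, with at most $k_i$ nonzero entries in each $p_i$.*

*Hence, under C4, problems (R) and (R-CILP) have the same feasible sequences $x$, the same optimal value and the same optimal sequences $x$. With (8) deleted, this holds whether or not C4 does.*

*Proof.* Both problems require $x\in B$, so fix such an $x$. Fix a row $i$, drop it from the notation, and put $w_j=\hat a_j|x_j|$ for $j\in J$. Suppose first that $\#J>k$. Since $\Gamma=k+f$, every admissible $(S,t)$ and every real $\theta$ satisfy

$$
\sum_{j\in S}w_j+fw_t=\Gamma\theta+\sum_{j\in S}(w_j-\theta)+f(w_t-\theta). \tag{9}
$$

*If.* Constraints (4) and (5) give $w_j-\theta\le p_j$. As $p\ge0$, $0\le f<1$ and $t\notin S$, the right side of (9) is at most $\Gamma\theta+\sum_{j\in J}p_j$. Therefore

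$$
\beta(x)\le\Gamma\theta+\sum_{j\in J}p_j, \tag{10}
$$

and (3) implies the constraint in (2).

*Only if.* By C3, only finitely many $w_j$ exceed any given positive number, so every nonempty subfamily of the $w_j$ has a largest member. Let $S$ index the $k$ largest and let $t$ index the next largest, breaking ties arbitrarily. Set

$$
y=|x|,\qquad \theta=w_t,\qquad p_j=(w_j-\theta)^+. \tag{11}
$$

Then $p_j=w_j-\theta$ on $S$ and $p_j=0$ elsewhere. Constraints (4), (5) and (7) hold by construction. By (9), and because every $w_j$ is at most $\bar\alpha$,

$$
\Gamma\theta+\sum_{j\in J}p_j=\sum_{j\in S}w_j+fw_t\le\beta(x)\le\Gamma\bar\alpha. \tag{12}
$$

The bound by $\beta(x)$ and (2) give (3). The bound by $\Gamma\bar\alpha$ gives (6), since all terms on the left are nonnegative.

If instead $\#J\le k$, then summing $w_j\le\theta+p_j$ over $J$ and using $\theta\ge0$ gives (10). For the converse, take $y=|x|$, $\theta=0$ and $p=w$. Then $\Gamma\theta+\sum_jp_j=\beta(x)\le\Gamma\bar\alpha$, and we conclude as before.

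Different rows share only $x$ and $y=|x|$, so these choices can be made for all rows at once. Under C4, this $y$ also satisfies (8). Finally, both problems have the objective $C(x)$. ∎

The duality results [6, Theorem 3.8 and Corollary 3.9] were not needed above, but the same construction yields them.

**Corollary 3.2. Strong duality.** *Assume C1–C3, fix $x\in B$ and a row, and keep the notation above. Then*

$$
\beta(x)=\max_{\substack{0\le z\le1\\ \sum_j z_j\le\Gamma}}\ \sum_{j\in J}w_jz_j
=\min_{\substack{\theta\ge0,\ 0\le p\in\ell_1\\ \theta+p_j\ge w_j\ \forall j}}\Big(\Gamma\theta+\sum_{j\in J}p_j\Big).
$$

*Proof.* Feasible points obey the usual weak duality estimate
$$\sum_jw_jz_j\le\sum_j(\theta+p_j)z_j\le\Gamma\theta+\sum_jp_j.$$
Choose $S,t,\theta,p$ as in (11), and let $z$ be $1$ on $S$, $f$ at $t$ and $0$ elsewhere. The derivations of (10) and (12) did not use (2) or (3), so they show that both objectives equal $\beta(x)$. If $\#J\le k$, take $z\equiv1$, $\theta=0$ and $p=w$. ∎

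## 4 The constraint $y\in X$ and existence of optimal solutions

Theorem 3.11 of [6] is stated with (8) but without C4, and its objective is written as a maximum. We address both points here, under the continuity assumption of Section 2.1. The first point requires a correction to the printed statement.

**Example 4.1.** Let $c_j=1/j$ and $u_j=v_j=(-1)^j$. Let $(a_{ij})$ be the identity matrix, and take $b_i=2$, $J_i=\{i\}$, $\hat a_{ii}=1$ and $\Gamma_i=1/2$. All assumptions of Section 2 hold, and $x=u$ is feasible to (R). But (5) forces $y_j=1$ for every $j$, so $\sum_jc_jy_j$ diverges. Thus (8) fails and (R-CILP) is infeasible.

In fact, every failure of C4 has this effect.

**Lemma 4.2.** *If $B$ is nonempty and $C$ is continuous on $B$, then every sequence $d$ with $|d|\le v-u$ lies in $X$.*

*Proof.* By continuity at $u\in B$, there is an $N$ such that $|C(x)-C(u)|\le1$ whenever $x\in B$ agrees with $u$ in its first $N$ coordinates. Let $F$ be a finite set of indices beyond $N$ on which $c_j$ has constant sign. Replacing $u_j$ by $v_j$ for $j\in F$ gives such an $x$, so $\sum_{j\in F}|c_j|(v_j-u_j)\le1$. Hence $\sum_{j>N}|c_j|(v_j-u_j)\le2$, and $d$ satisfies C1. It inherits C2 from $v-u\in X$. ∎

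**Proposition 4.3.** *Assume C1–C3, and that $C$ and all $A_i$ are continuous on $B$.*

*(a) If (R-CILP), including (8), is feasible, then C4 holds.*

*(b) If (R) is feasible, then it has an optimal solution. In that case so does (R-CILP), provided that C4 holds or (8) is deleted.*

*Proof.* (a) Let $(x,y,\theta,p)$ be feasible, and let $x'\in B$. The interval $\{|s|:u_j\le s\le v_j\}$ has length at most $v_j-u_j$. It contains $|x'_j|$, $|x_j|$ and $m_j$, and hence also $y_j$, by (5). Lemma 4.2 gives $|x'|-y\in X$. Since $y\in X$, we get $|x'|\in X$.

(b) We use the standard argument indicated in [6] for the nominal problem. By Lemma 4.2, $B$ is the whole product $\prod_j[u_j,v_j]$, which is compact by Tychonoff's theorem. Each $\beta_i$ is a supremum of continuous functions, so the feasible set of (R) is closed in $B$. The continuous function $C$ attains its maximum on this nonempty compact set. Theorem 3.1 transfers the maximizer to (R-CILP). ∎

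Thus the equivalence as printed in [6] is true exactly when C4 holds or (R) is infeasible. Theorem 3.1 proves it in both cases, since in the second its "if" direction shows that (R-CILP) is infeasible too. In every remaining case, Theorem 3.1 shows that deleting (8) restores the equivalence.

Ghate also considers the choices $X=\ell_\infty$ and $X=\ell_1$, when C1–C3 hold on those spaces. Our proofs cover these choices as well, because C4 and Lemma 4.2 are then immediate.

## 5 Conclusions

Under C1–C3, the CILP reformulation of the budgeted robust problem follows from identity (9) and the threshold choice (11). The proof supplies explicit auxiliary variables, with each $p_i$ finitely supported, and it is the same for finite and infinite sets of uncertain coefficients. The constraint $y\in X$ is harmless under C4 and should be omitted otherwise.
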